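\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Optimal low frequency round-off error\\ for Gaussian long memory processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
La Spada and Lillo showed that rounding distorts the spectrum of a Gaussian long memory process near the origin and biases estimators of the Hurst exponent $H$. We determine how far the distortion can be reduced by any stationary discretization with bounded values. Let the process be purely non-deterministic, with spectral density asymptotic to a multiple of $|\omega|^{1-2H}$, $1/2<H<1$, and let $\Err(\lambda)$ be the power of the round-off error in the band $[-\lambda,\lambda]$. For causal discretizations, the best value of $-\log\Err(\lambda)$ is of exact order $\lambda^{-(2-2H)/(3-2H)}$ as $\lambda\to0$. Without causality it is asymptotic to a constant times $\lambda^{-(2-2H)}$, and the constant is given by an extremal problem for band-limited functions. In each case a single two-valued process attains the rate. In contrast, if the discretized process lies on a grid and is a deterministic time-invariant function of the whole path, $\Err(\lambda)$ cannot be $O(\lambda^{2+\epsilon})$. For bandwidths $m\to\infty$ with $m\le n^\gamma$, $\gamma<1$, our two-valued processes reproduce the local Whittle estimate of the original sample of size $n$ up to $o_P(n^{-1/2})$.
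\end{abstract}

\section{Introduction}

``A sigma-delta modulator can only perform well if overload errors are rather rare'' (Ordentlich and Erez (2015)). The remark is about one device, but the difficulty is shared by every way of recording a real valued series with finitely many values. A local average of the record stays in a fixed interval, while a local average of a Gaussian series sometimes leaves it. Long memory makes such excursions much more frequent. We show that they set the limit on how small the round-off error can be at low frequencies.

Our starting point is La Spada and Lillo (2014), henceforth LL. They rounded each value of a Gaussian long memory process to a grid, or took its sign. Near the origin the spectral density is then multiplied by a constant and acquires an additional term. For fractional Gaussian noise (fGn) the relative size of this term is at least of order $|\omega|^{2/3}$, whatever the Hurst exponent $H\in(1/2,1)$. LL traced to it the negative bias of the local Whittle (LW) estimator and of the Detrended Fluctuation Analysis (DFA). Other results on pointwise transformations are in Dittmann and Granger (2002), Dalla, Giraitis and Hidalgo (2006), and Bai and Taqqu (2018).

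How much of this distortion is forced by the discreteness of the values? In signal processing, round-off error is moved away from low frequencies by feeding it back into the quantizer. For bounded inputs, one bit per observation can give an error of order $e^{-c/\lambda}$ in a band of width $\lambda$ (G\"unt\"urk (2003); Deift, G\"unt\"urk and Krahmer (2011)), and this is optimal up to the value of $c$ (see Krahmer and Ward (2012)). These results do not cover Gaussian inputs. For oversampled unbounded sources, Derpich (2009) obtained a stretched exponential upper bound that takes overload into account. We know of no matching upper and lower bounds for Gaussian inputs in the presence of overload, and of no bound that depends on the Hurst exponent.

We prove such bounds for the Gaussian long memory processes of Section~\ref{sec:lm}. Let $\Err(\lambda)$ be the power of the error in $[-\lambda,\lambda]$, and consider all stationary discretizations with values in $[-M,M]$. The best possible behavior as $\lambda\to0$ is
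\[
-\log\Err(\lambda)\asymp\lambda^{-\frac{2-2H}{3-2H}}\quad\text{(causal)},\qquad
-\log\Err(\lambda)\sim \mathrm{const}\cdot M^2\lambda^{-(2-2H)}\quad\text{(unrestricted)}.
\]
The lower bounds on $\Err$ allow nonlinear and randomized rules, with any number of levels, designed for the particular band. Each upper bound is attained by one process with the two values $\pm M$, which works for all bands at once. So the range of the values matters and the spacing of the grid does not. Causality changes the exponent.

The paper is organized as follows. Section~\ref{sec:lm} fixes the class of processes. Section~\ref{sec:disc} states the bounds, beginning with a polynomial barrier for deterministic transformations. Section~\ref{sec:est} applies them to the two estimators studied by LL, and Section~\ref{sec:concl} discusses related work and limitations. The proofs are in the appendices.

\section{Long memory processes}\label{sec:lm}

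For a stationary process $U$ with finite second moment, let $\mu_U$ be the measure on $[-\pi,\pi]$ with $\E[U_0U_k]=\int e^{ik\omega}\mu_U(d\omega)$. The following assumption holds throughout.

\begin{assumption}\label{ass}
$\{X_t\}_{t\in\Z}$ is a centered, stationary, purely non-deterministic Gaussian process. Its spectral density satisfies $\phi(\omega)\sim c_X|\omega|^{1-2H}$ as $\omega\to0$, with $c_X>0$ and $H\in(1/2,1)$.
\end{assumption}

This covers fGn, fARIMA$(0,H-1/2,0)$, and all the Gaussian processes of Theorem~1 in LL. It implies that $\Var(X_1+\dots+X_n)\asymp n^{2H}$. We write $\varepsilon_t$ for the innovations of $X$ and $\tau$ for the shift, $(\tau X)_t=X_{t+1}$. We put
\[
a=2-2H,\qquad \theta=\frac{a}{1+a}=\frac{2-2H}{3-2H}.
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the law of $X$ and on the range $M$.

We also put $\|U\|_\lambda=\mu_U([-\lambda,\lambda])^{1/2}$. This is the $L^2$ norm of the output of an ideal low-pass filter. It therefore obeys the triangle inequality for jointly stationary processes, and $\|U\|_\lambda^2\le\E U_0^2$.

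\section{The discretized process}\label{sec:disc}

\begin{definition}
A discretization of $X$ with values in a set $\mathcal A\subset\mathbb R$ is an $\mathcal A$-valued process $Y$, possibly on a larger probability space, such that $(X,Y)$ is strictly stationary and $\E Y_0^2<\infty$. Its low frequency error is
\[
\Err_Y(\lambda)=\|X-Y\|_\lambda^2 .
\]
It is deterministic if $Y_t=g(\tau^tX)$ for a measurable function $g$ of the whole path. It has look-ahead $L\ge0$ if $\{\varepsilon_s\}_{s>L}$ is independent of $(\{\varepsilon_s\}_{s\le L},\{Y_s\}_{s\le0})$. It is causal if it has look-ahead $0$.
\end{definition}

A rule that computes $Y_t$ from $\{X_s\}_{s\le t+L}$ and from independent random numbers has look-ahead $L$. A scaling factor can be allowed by replacing $X$ with a nonzero multiple of itself, which still satisfies Assumption~\ref{ass}. The error controls the distortion of the spectrum. Indeed, with $D=\Var X_0$, the Cauchy--Schwarz inequality for the cross spectrum gives
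\begin{equation}\label{eq:tv}
|\mu_Y-\mu_X|([-\lambda,\lambda])\le \Err_Y(\lambda)+2\sqrt{D\,\Err_Y(\lambda)} .
\end{equation}

For comparison, round a fGn or take its sign, and allow for the scaling factor computed by LL. Their Corollaries~2 and~3 show that the low frequency error is of order $\lambda$ if $H<5/6$, of order $\lambda\log(1/\lambda)$ if $H=5/6$, and of order $\lambda^{6-6H}$ if $H>5/6$.

\subsection{Deterministic discretizations}

Letting the transformation depend on the entire past and future gives only a limited improvement.

\begin{proposition}\label{prop:det}
Let $\delta>0$.
\begin{itemize}
\item[(i)] Every deterministic discretization with values in $\delta\Z$ has $\int\omega^{-2}\mu_{X-Y}(d\omega)=\infty$. In particular, $\Err_Y(\lambda)$ is not $O(\lambda^{2+\epsilon})$ for any $\epsilon>0$.
\item[(ii)] There is a causal deterministic discretization with values in $\delta\Z$ and $\Err_Y(\lambda)=O(\lambda^2\log^2\lambda)$ as $\lambda\to0$.
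\end{itemize}
\end{proposition}

To do better, a rule must carry a state that the path of $X$ does not determine. Our constructions are stationary limits of recursions with such a state.

\subsection{Causal discretizations}

\begin{theorem}\label{thm:causal}
Let $M>0$. There are $c,C,\lambda_0>0$ with the following properties.
\begin{itemize}
\item[(i)] Let $0<\lambda\le\lambda_0$. Every discretization with values in $[-M,M]$ and look-ahead $L\le\frac14\lambda^{-1/(3-2H)}$, and in particular every causal one, satisfies
\[
\Err_Y(\lambda)\ge\exp\left(-C\lambda^{-\frac{2-2H}{3-2H}}\right).
\]
\item[(ii)] There is a causal discretization with values in $\{-M,M\}$ such that
\[
\Err_Y(\lambda)\le\exp\left(-c\,\lambda^{-\frac{2-2H}{3-2H}}\right)\qquad\text{for all }0<\lambda\le\lambda_0 .
\]
\end{itemize}
\end{theorem}

The exponent has a simple heuristic explanation. A causal linear filter that reduces the error by a factor $e^{-R}$ on $[-\lambda,\lambda]$ must act on frequencies up to about $R\lambda$. The record must then follow averages of $X$ over $T=1/(R\lambda)$ observations. Such an average leaves $[-M,M]$ with probability about $\exp(-cT^a)$, and the two errors balance when $R=T^a=\lambda^{-\theta}$. Part~(i) shows that nonlinear rules cannot escape this balance.

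\subsection{Unrestricted discretizations}

With $\hat g(x)=\int g(t)e^{itx}dt$, define
\[
\kappa_H=\sup\left\{\int_{-1}^1|\hat g(x)|^2|x|^{1-2H}dx:\ g \text{ real},\ \|g\|_{L^1(\mathbb R)}\le1,\ \hat g=0\text{ outside }[-1,1]\right\}.
\]
The Fej\'er kernel and the bound $|\hat g|\le1$ give $4/(a(a+1)(a+2))\le\kappa_H\le2/a$. Put
\[
\rho(\lambda)=\frac{M^2}{2c_X\kappa_H}\,\lambda^{-(2-2H)} .
\]

\begin{theorem}\label{thm:free}
Let $M>0$. As $\lambda\to0$, the following hold.
\begin{itemize}
\item[(i)] $\Err_Y(\lambda)\ge\exp(-(1+o(1))\rho(\lambda))$, uniformly over all discretizations with values in $[-M,M]$.
\item[(ii)] There is a discretization with values in $\{-M,M\}$, not depending on $\lambda$, such that $\log\Err_Y(\lambda)\sim-\rho(\lambda)$.
\end{itemize}
\end{theorem}

Thus two values are as good as the whole interval $[-M,M]$, even for the constant in the exponent. Here the lower bound is elementary. The work lies in attaining it in all bands with one process.

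\section{Estimation of the Hurst exponent}\label{sec:est}

In this section $Y$ is any discretization such that
\begin{equation}\label{eq:flat}
\Err_Y(\lambda)=O(\lambda^p)\quad\text{as }\lambda\to0,\text{ for every }p>0 .
\end{equation}
Both two-valued processes above qualify. Property (\ref{eq:flat}) can also be obtained from a causal two-valued rule that does not use the value of $H$; see the remark after the proof of Theorem~\ref{thm:causal}.

\subsection{Local Whittle estimator}

For a sample $U_1,\dots,U_n$, let $I_U(\omega)=(2\pi n)^{-1}|\sum_tU_te^{it\omega}|^2$ and $\omega_j=2\pi j/n$. The LW estimator $\widehat H^U$ minimizes, over $h\in[0,1]$,
\[
\mathcal L_U(h)=\log\Big(\frac1m\sum_{j=1}^m\omega_j^{2h-1}I_U(\omega_j)\Big)-\frac{2h-1}{m}\sum_{j=1}^m\log\omega_j .
\]

\begin{corollary}\label{cor:lw}
Assume (\ref{eq:flat}). If $m\to\infty$ and $m\le n^\gamma$ for some $\gamma<1$, then
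\[
\widehat H^Y-\widehat H^X=O_P\big(n^{-1/2}(m/n)^{H-1/2}\big)=o_P(n^{-1/2}).
\]
\end{corollary}

For fARIMA$(0,H-1/2,0)$, Theorem~2 of Robinson (1995) gives $\sqrt m(\widehat H^X-H)\to N(0,1/4)$ when $m=\lfloor n^\gamma\rfloor$ and $0<\gamma<4/5$. The same therefore holds for $Y$. The limit theorem of LL for rounding (their Corollary~4) requires at least $m=o(n^{2/5})$.

\subsection{Detrended Fluctuation Analysis}

Let $F_U^2(m)$ be the mean squared residual when a straight line is fitted by least squares to the partial sums of $U_1,\dots,U_m$.

\begin{corollary}\label{cor:dfa}
Under (\ref{eq:flat}), $\sup_m|\E F_Y^2(m)-\E F_X^2(m)|<\infty$.
\end{corollary}

Under rounding, by contrast, the leading term, of order $m^{2H}$, is itself rescaled (Corollary~6 in LL).

\section{Discussion and concluding remarks}\label{sec:concl}

\subsection{Relation to the quantization literature}

Our recursion is a sigma-delta scheme. Stable one-bit schemes of every order are due to Daubechies and DeVore (2003). We use the greedy rule and the $\ell^1$ stability criterion on which G\"unt\"urk (2003) relies. In these works the input is bounded and the feedback filter is constant in time. Our filters have a zero of infinite order at the origin, and their strength changes with the current overload.

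Derpich (2009) treats oversampled unbounded sources with a fixed number of levels, using dither, clipping, and pre- and post-filters. His error bound is exponential in the cube root of the oversampling ratio. His model differs from ours, so the exponents are not comparable. Ordentlich and Erez (2015) optimize feedback filters for band-limited Gaussian inputs. They bound the probability of overload and leave aside the distortion it causes. Li {\it et al.} (2009) study pointwise quantization of fGn at high resolution.

Several ingredients of the proofs are classical. The test function for Theorem~\ref{thm:causal}(i) uses the substitution behind the window of Kaiser (1974). The Weibull tail of a queue with long memory input goes back to Norros (1994). Proposition~\ref{prop:det}(i) is a standard kind of argument for Gaussian cocycles (see Lema\'nczyk, Lesigne and Skrenty (2001)). It is related to the link between bounded fluctuations and broken translation symmetry in Aizenman, Goldstein and Lebowitz (2001).

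\subsection{Concluding remarks}

The power law distortion found by LL can be reduced to a stretched exponential, and with bounded values it can be reduced no further. The lower bounds concern the use of $Y$ in place of $X$, as in the periodogram and the DFA. They are not minimax bounds for estimating $H$, and they do not apply to an unbounded grid. The constructions need access to $X$ when the record is made, so they cannot repair data that are already rounded. We have not determined the optimal constant in the causal case.

\appendix

\section{Proofs for Section~\ref{sec:disc}}

Dividing $X$ and $Y$ by $M$, we take $M=1$. The lemmas are proved at the end of this appendix.

\begin{proof}[\bf Proof of Proposition~\ref{prop:det}]
(i) Suppose the integral is finite. By the spectral theorem $X_t-Y_t=U_t-U_{t-1}$, where $U_t=U_0\circ\tau^t$ and $U_0$ is a real square integrable function of $X$. Let $\xi=e^{2\pi iU_0/\delta}$ and $S_n=X_1+\dots+X_n$. Since $Y_t\in\delta\Z$,
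\begin{equation}\label{eq:cob}
\E\big[e^{2\pi iS_n/\delta}\,\xi\,(\bar\xi\circ\tau^n)\big]=1\qquad\text{for all }n .
\end{equation}
However, $\E[e^{2\pi iS_n/\delta}\xi_1(\xi_2\circ\tau^n)]\to0$ for all square integrable functions $\xi_1,\xi_2$ of $X$. This is clear when $\xi_k=e^{iN_k}$ with $N_1,N_2$ finite real linear combinations of the $X_t$, because $\Var S_n\to\infty$. Such exponentials span a dense subspace, and the bilinear forms have norm at most one, so the general case follows. This contradicts (\ref{eq:cob}).

(ii) Let $\mathcal M_0=\Z$ and, for $k\ge1$, let $\mathcal M_k=\{t:X_t>x_k\}$, where $\PP(X_0>x_k)=4^{-k}$. Let $\ell_k(t)$ be the last point of $\mathcal M_k$ not later than $t$, which exists by ergodicity. Let $U^k_t\in[-\delta/2,\delta/2)$ be congruent modulo $\delta$ to the sum of $X_u$ over $\ell_k(t)<u\le\ell_{k-1}(t)$. Then $U^k_t=U^k_{t-1}$ unless $t\in\mathcal M_{k-1}$. Put
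\[
Y_t=X_t-\sum_{k\ge1}(U^k_t-U^k_{t-1}).
\]
Given $t$, choose $K$ with $t\notin\mathcal M_K$. The terms with $k>K$ vanish. Also $\sum_{k\le K}U^k_t$ is congruent to the sum of $X_u$ over $\ell_K(t)<u\le t$, and $\ell_K(t)=\ell_K(t-1)$. Hence $Y_t\in\delta\Z$. Finally, $\|X-Y\|_\lambda\le\delta\sum_k\min\{\lambda,2^{1-k}\}=O(\lambda\log(1/\lambda))$.
\end{proof}

For the causal lower bound we need an estimate of a prediction error.

\begin{lemma}\label{lem:pred}
Let $T$ be large enough and $0\le L\le T/4$. Suppose that $0\le\psi(t)\le1$ for $t\ge1$, that $\psi(t)\ge1/2$ for $1\le t\le T$, and that $\sum_{t\ge1}\psi(t)\le16T$. Then the conditional variance of $\sum_{t\ge1}\psi(t)X_t$ given $\{\varepsilon_s\}_{s\le L}$ is at least $cT^{2H}$.
\end{lemma}

\begin{proof}[\bf Proof of Theorem~\ref{thm:causal}(i)]
Let $T=\lambda^{-1/(1+a)}$ and $R=T^a=\lambda^{-\theta}$, so that $R\lambda T=1$. Define the entire function
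\[
\psi(t)=\left(\frac{\sin(\sqrt{w}/4)}{\sqrt w/4}\right)^4,\qquad w=(\lambda t+R)^2-R^2=\lambda^2t^2+\frac{2t}{T}.
\]
For $t>0$ we have $0\le\psi(t)\le\min\{1,64T^2/t^2\}$, so $\sum_{t\ge1}\psi(t)\le16T$. For $0\le t\le T$ we have $0\le w\le3$, so $\psi(t)\ge1/2$. The function is symmetric about $-R/\lambda$, and $0\le\psi\le e^R$ on $[-2R/\lambda,0]$. Since $T$ and $1/\lambda$ are powers of $R$, it follows that $\sum_{t\in\Z}\psi(t)\le e^{CR}$.

For complex $t$, $|\psi(t)|\le e^{\sqrt{|w|}}\le e^{R+\lambda|t|}$. By the Paley--Wiener theorem and Poisson summation, $\sum_t\psi(t)e^{it\omega}$ vanishes for $\lambda<|\omega|\le\pi$. Therefore $\xi=\sum_t\psi(t)(X_t-Y_t)$ satisfies
\begin{equation}\label{eq:up}
\E\xi^2\le e^{CR}\,\Err_Y(\lambda).
\end{equation}

Let $N$ be $\sum_{t\ge1}\psi(t)X_t$ minus its conditional expectation given $\{\varepsilon_s\}_{s\le L}$. Then
\[
\xi=A+N-\sum_{t\ge1}\psi(t)Y_t,
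\]
where $A$ is a function of $\{\varepsilon_s\}_{s\le L}$ and $\{Y_s\}_{s\le0}$. The last sum is at most $16T$ in absolute value. The variable $N$ is a centered Gaussian function of $\{\varepsilon_s\}_{s>L}$, so it is independent of $A$. By Lemma~\ref{lem:pred}, $\Var N\ge cT^{2H}$. If $|N|\ge17T$ and $AN\ge0$, then $|\xi|\ge T\ge1$. Hence
\[
\E\xi^2\ge\PP(N\ge17T)\ge\exp(-CT^{2-2H})=e^{-CR}.
\]
Together with (\ref{eq:up}) this gives the result.
\end{proof}

Both constructions use the next two lemmas. Fix $b=(1+a)/2$, so that $\theta<a<b<1$.

\begin{lemma}\label{lem:filter}
For $0<\Lambda\le1$ put $\eta=\Lambda^{1+a}$. There is a real power series $G_\Lambda(z)=1-z-\sum_{k\ge1}d_\Lambda(k)z^k$ such that, with constants depending only on $a$,
\begin{align}
&|d_\Lambda(1)|\le C\Lambda,\qquad |d_\Lambda(k)|\le Ck^{-2}\min\{1,(\Lambda k)^{2-b}\}\quad(k\ge2),\label{eq:coef}\\
&|G_\Lambda(e^{i\omega})|\le C\exp\big(-c\,\eta^{-\theta}(\eta/|\omega|)^b\big)\quad(|\omega|\le\eta).\label{eq:att}
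\end{align}
In particular, $|G_\Lambda|\le C$ on the unit circle.
\end{lemma}

Let $Z_t$, $V_t\ge1$ and $J_t\in\{0,1,\dots\}$ be measurable functions of $\tau^tX$, the same for all $t$, with $Z_0$ and $V_0$ square integrable. Given numbers $\Lambda_j\in(0,1]$, write $G_j$, $d_j$ and $\eta_j$ for the objects of Lemma~\ref{lem:filter}. Choose a starting time $t_0$, and set $Q_t=0$ and $Y_t=1$ for $t<t_0$. For $t\ge t_0$ set, with $\sign0=1$,
\begin{equation}\label{eq:rec}
B_t=\sum_{k\ge1}d_{J_{t-k}}(k)Q_{t-k},\qquad Y_t=\sign(Q_{t-1}+Z_t+B_t),\qquad Q_t=Q_{t-1}+Z_t+B_t-Y_t .
\end{equation}

\begin{lemma}\label{lem:feedback}
Suppose that almost surely $|Q_t|\le V_t$ for all $t$ and all starting times. Then there is a discretization $Y$ with values $\pm1$ such that, for all $\lambda$,
\begin{equation}\label{eq:fb}
\|Z-Y\|_\lambda\le\sum_{j\ge0}\ \sup_{|\omega|\le\lambda}|G_j(e^{i\omega})|\ \big(\E[V_0^2\one_{\{J_0=j\}}]\big)^{1/2}.
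\end{equation}
It is causal if $Z_t$ and $J_t$ depend only on $\{X_s\}_{s\le t}$.
\end{lemma}

\begin{proof}[\bf Proof of Theorem~\ref{thm:causal}(ii)]
We take $Z=X$ and
\[
W_t=1+\sup_{\ell\ge0}\Big(\Big|\sum_{t-\ell<u\le t}X_u\Big|-\frac\ell2\Big),\qquad V_t^2=\sup_{k\ge0}(W_{t-k}^2-k),\qquad J_t=\lceil\log_2V_t\rceil .
\]
We put $\Lambda_j=c_02^{-j}$, with $c_0\le1$ to be chosen. For $x\ge1$, union bounds give
\[
\PP(W_0>x)\le\sum_{\ell\ge1}2e^{-c(x-1+\ell/2)^2\ell^{-2H}}\le Ce^{-cx^a},\qquad
\PP(V_0>x)\le\sum_{k\ge0}Ce^{-c(x^2+k)^{a/2}}\le Ce^{-cx^a}.
\]

\emph{Size of the feedback.} Fix $t$ and write $v_k=V_{t-k}$. We have $\Lambda_{J_{t-k}}\le c_0/v_k$ and $\min\{1,x^{2-b}\}\le\min\{x^b,x^{2-b}\}$. So (\ref{eq:coef}) gives
\begin{equation}\label{eq:load}
\sum_{k\ge1}|d_{J_{t-k}}(k)|\,v_k\le Cc_0^b\Big(1+\sum_{k\ge1}\frac1k\min\Big\{\frac{v_k}k,\frac k{v_k}\Big\}^{1-b}\Big).
\end{equation}
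By the definition of $V$, $v_k^2\le v_{k'}^2+(k-k')$ for $k'\le k$, and $v_1\ge1$. Hence there is a largest $k_*\ge1$ with $v_{k_*}\ge k_*$. For $k\le k_*$ we get $v_k^2\ge k_*^2-k_*+1\ge k_*^2/2$. For $k>k_*$ we get $v_k^2\le(k_*+1)^2+k\le2(k_*+1)k$. The last sum in (\ref{eq:load}) is therefore at most
\[
\sum_{k\le k_*}\frac1k\Big(\frac{\sqrt2\,k}{k_*}\Big)^{1-b}+\sum_{k>k_*}\frac1k\Big(\frac{2(k_*+1)}{k}\Big)^{(1-b)/2}\le C .
\]
We choose $c_0$, depending only on $a$, so that the left side of (\ref{eq:load}) is at most $1/2$.

\emph{Stability.} We show by induction that $|Q_t|\le W_t$, which gives $|Q_t|\le V_t$. If this holds before time $t$, then $|B_u|\le1/2$ for $u\le t$. Suppose $Q_t>1$, and let $s<t$ be the last time with $Q_s\le1$. For $s<u\le t$ we have $Y_u=1$, since $Y_u=-1$ would imply $Q_u<1$. Thus
\[
Q_t\le1+\sum_{s<u\le t}(X_u-1/2)\le W_t .
\]
The case $Q_t<-1$ is symmetric, and $W_t\ge1$ covers the remaining case.

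\emph{The error.} Lemma~\ref{lem:feedback} gives a causal $Y$. Since $\eta_j^{-\theta}=\Lambda_j^{-a}$,
\[
\E[V_0^2\one_{\{J_0=j\}}]\le4^j\,\PP(V_0>2^{j-1})\le C\exp(-c\,\eta_j^{-\theta}).
\]
The terms of (\ref{eq:fb}) with $\eta_j<\lambda$ therefore sum to at most $C\exp(-c\lambda^{-\theta})$. The terms with $\eta_j\ge\lambda$ obey the same bound by (\ref{eq:att}), because $b>\theta$ implies $\eta_j^{-\theta}(\eta_j/\lambda)^b\ge\lambda^{-\theta}$. For small $\lambda$ the factor $C$ is absorbed by decreasing $c$.
\end{proof}

\noindent\emph{Remark.} If the filters are built with any fixed $a'\in(0,1)$ in place of $a$, the recursion does not depend on the law of $X$. The same proof then gives the exponent $\min\{a,a'\}/(1+a')$ in place of $\theta$, which is enough for (\ref{eq:flat}).

\medskip
For Theorem~\ref{thm:free}, let $\B_\lambda$ be the set of real sequences $\psi$ with $\sum|\psi(t)|\le1$ such that $\hat\psi(\omega)=\sum\psi(t)e^{it\omega}$ vanishes for $\lambda<|\omega|\le\pi$. It is closed in $\ell^1$ and invariant under shifts. Put
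\[
\sigma^2(\lambda)=\sup_{\psi\in\B_\lambda}\Var\Big(\sum_t\psi(t)X_t\Big).
\]
Fix an even Schwartz function $\varphi\ge0$ with integral one whose Fourier transform is nonnegative and supported in $[-1,1]$. For $0<h\le1$ let $K_h(t)=h\varphi(ht)$. Then $\sum_tK_h(t)=1$, $K_h\le K_h(0)$, and $\sum_t|t|K_h(t)\le C/h$. For every bounded real sequence $y$,
\begin{equation}\label{eq:mult}
\psi\in\B_\lambda\ \text{ and }\ |K_h*y|\le1\quad\Longrightarrow\quad\psi\cdot(K_h*y)\in\B_{\lambda+h}.
\end{equation}
Indeed, the product is the $\ell^1$-convergent sum of the sequences $y_u\,\psi\,K_h(\cdot-u)$, each of which has its transform supported in $[-\lambda-h,\lambda+h]$.

\begin{lemma}\label{lem:sigma}
As $\lambda\to0$, $\sigma^2(\lambda)\sim c_X\kappa_H\lambda^a=1/(2\rho(\lambda))$.
\end{lemma}

\begin{lemma}\label{lem:gap}
For every small $\lambda$ there is a process $Z^{(\lambda)}_t=g_\lambda(\tau^tX)$ with the following properties.
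\begin{itemize}
\item[(a)] If $\psi\in\B_\lambda$ is random and $|\psi|$ is bounded by a non-random summable sequence, then $\sum_t\psi(t)(X_t-Z^{(\lambda)}_t)=0$ almost surely.
\item[(b)] For $u\ge0$, $\E\exp(u|Z^{(\lambda)}_0|)\le\exp(um_\lambda+u^2\tilde\sigma_\lambda^2/2)$, where $m_\lambda\to0$ and $\tilde\sigma^2_\lambda\sim\sigma^2(\lambda)$ as $\lambda\to0$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof of Theorem~\ref{thm:free}]
(i) Choose $\psi\in\B_\lambda$ such that $N=\sum\psi(t)X_t$ has variance $v^2\sim\sigma^2(\lambda)$. We have $|\hat\psi|\le1$ and $|\sum\psi(t)Y_t|\le1$. By Lemma~\ref{lem:sigma},
\[
\Err_Y(\lambda)\ge\E(|N|-1)_+^2\ge v^2\,\PP(N>1+v)=\exp(-(1+o(1))\rho(\lambda)).
\]

(ii) We combine the processes of Lemma~\ref{lem:gap} into one process $Z$ with values in $(-1,1)$, and then apply (\ref{eq:rec}) to $Z$.

\emph{Step 1: a partition of unity.} Let $j_0$ be large. For $j\ge j_0$ put
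\[
Z^j=Z^{(1/j)},\qquad s_j=1/\log j,\qquad\Gamma^j_t=(|Z^j_t|-1+2s_j)_+ .
\]
Call a sequence of numbers \emph{small} if it is at most $\exp(-(1+o(1))\rho(1/j))$ as $j\to\infty$. By Lemma~\ref{lem:gap}(b) and Chernoff's bound, $\PP(\Gamma^j_0>0)$ is small. Moreover, each moment of $Z^j_0$ is bounded in $j$.

Let $\mathcal U_j$ be the union of the sets $\{u\in\Z:|u-t|\le j^7\Gamma^j_t\}$ over all $t$ with $\Gamma^j_t>0$. Let $A^j=K_{j^{-4}}*\one_{\Z\setminus\mathcal U_j}$, so that $0\le A^j\le1$. By stationarity,
\[
\E(1-A^j_0)=\PP(0\in\mathcal U_j)\le\E\big[(2j^7\Gamma^j_0+1)\one_{\{\Gamma^j_0>0\}}\big].
\]
This is small, by H\"older's inequality with an arbitrarily large exponent on the first factor. If $\Gamma^j_t>0$, then $A^j_t$ is at most the mass of $K_{j^{-4}}$ at distance greater than $j^7\Gamma^j_t$ from the origin. Markov's inequality gives
\begin{equation}\label{eq:damp}
A^j_t\,\Gamma^j_t\le Cj^{-3}\qquad\text{for all }t.
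\end{equation}
The products $P^j=\prod_{i\ge j}A^i$ increase to one almost surely, because $\sum_j\E(1-A^j_0)<\infty$. Define
\[
\pi^{j_0}=P^{j_0},\qquad\pi^j=P^j-P^{j-1}=(1-A^{j-1})P^j\quad(j>j_0).
\]
Then $\pi^j\ge0$ and $\sum_j\pi^j=1$. Put $Z=\sum_j\pi^jZ^j$ and $\zeta=\sum_js_j\pi^j$.

\emph{Step 2: the range of $Z$.} We have $\pi^j\le A^jP^{j+1}=A^j\sum_{i\le j+1}\pi^i$. So (\ref{eq:damp}) gives, for $j_0$ large,
\[
\sum_j\pi^j\Gamma^j\le C\sum_i\pi^i\sum_{j\ge i-1}j^{-3}\le\zeta .
\]
Since $|Z^j|\le1-2s_j+\Gamma^j$, the series for $Z$ converges absolutely and $|Z_t|\le1-\zeta_t$. Also $\zeta\ge s_jP^j$, so
\[
\PP(\zeta_0<s_j/2)\le2\sum_{i\ge j}\E(1-A^i_0)\le Ce^{-cj^a}.
\]
Taking $j=\lfloor e^{1/(2x)}\rfloor$ for small $x$, we obtain
\begin{equation}\label{eq:slack}
\PP(\zeta_0<x)\le C_p\exp(-x^{-p})\qquad\text{for all }x>0,\ p>0 .
\end{equation}

\emph{Step 3: the error of $Z$.} For $j_0$ large, $\sum_{i\ge j-1}i^{-4}\le1/j-1/(j+1)$ for all $j\ge j_0$. Let $\psi\in\B_{1/(j+1)}$ be the Fej\'er kernel, with $\hat\psi(\omega)=(1-(j+1)|\omega|)_+$. Applying (\ref{eq:mult}) to each factor of $\pi^j$ and passing to the limit in $\ell^1$, we get $\psi\pi^j\in\B_{1/j}$. By Lemma~\ref{lem:gap}(a), $\sum_t\psi(t)\pi^j_t(X_t-Z^j_t)=0$ almost surely. Hence
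\[
\|\pi^j(X-Z^j)\|_\lambda=0\qquad\text{if }\lambda<1/(j+1).
\]
For any $\lambda$ and $j>j_0$, the square of this norm is at most $\E[(1-A^{j-1}_0)(X_0-Z^j_0)^2]$, which is small by H\"older's inequality. Summing the norms over $j\ge1/\lambda-1$ gives
\begin{equation}\label{eq:XZ}
\|X-Z\|_\lambda^2\le\exp(-(1+o(1))\rho(\lambda)).
\end{equation}

\emph{Step 4: two values.} In (\ref{eq:rec}) take $V_t=1$ and $\Lambda_j=2^{-j}$. By (\ref{eq:coef}), $|d_j(k)|\le C2^{-j/2}k^{-3/2}$ for all $k\ge1$. Let $J_t$ be the least $j\ge0$ such that
\[
2^{-j/2}\le c_0k^{1/4}\zeta_{t+k}\qquad\text{for all }k\ge1 .
\]
By (\ref{eq:slack}) and a union bound over $k$, $\PP(J_0\ge j)\le C_p\exp(-2^{pj})$ for every $p>0$. For $c_0$ small,
\[
\sum_{k\ge1}|d_{J_{t-k}}(k)|\le Cc_0\,\zeta_t\sum_{k\ge1}k^{-5/4}\le\zeta_t .
\]
If $|Q_u|\le1$ for $u<t$, it follows that $|Q_{t-1}+Z_t+B_t|\le2$, and so $|Q_t|\le1$. Thus Lemma~\ref{lem:feedback} applies.

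Choose $\alpha\in(0,1)$ with $b(1-\alpha)>a$. By (\ref{eq:att}), the terms of (\ref{eq:fb}) with $\eta_j\ge\lambda^\alpha$ sum to at most $C\exp(-c\lambda^{-b(1-\alpha)})$. The others sum to at most $Ce^{-1/\lambda}$, since $\PP(J_0=j)^{1/2}\le C\exp(-\eta_j^{-1/\alpha})$. Hence $\|Z-Y\|_\lambda=o(e^{-\rho(\lambda)})$. With (\ref{eq:XZ}) and part~(i), this proves~(ii).
\end{proof}

\subsection*{Proofs of lemmas for Section~\ref{sec:disc}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:pred}]
The conditional variance is the error of the best linear predictor from $\{X_s\}_{s\le L}$. It cannot increase when the spectral density is decreased. So we may replace $\phi$ by
\[
\min\Big\{\phi(\omega),\frac{c_X}2|1-e^{i\omega}|^{1-2H}\Big\}=\frac{c_X}2|1-e^{i\omega}|^{1-2H}\,|\beta(e^{i\omega})|^2,
\]
where $\beta$ is an outer function with $\beta(0)>0$. Here $\log|\beta|$ is integrable, since $X$ is purely non-deterministic. It is also even, nonpositive, and zero near $\omega=0$. The Herglotz formula shows that $|\beta|\le1$ in the disc, that $\beta$ is analytic near $z=1$, and that $\beta(1)=1$. Hence $r(z)=(1-z)^{1/2-H}(\beta(z)-1)=\sum r_kz^k$ is bounded in the disc.

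Write $(1-z)^{1/2-H}=\sum p_kz^k$. Then $p_k\ge0$ and $\sum_{k\le x}p_k\ge cx^{H-1/2}$. The Wold coefficients for the new density are proportional to $p_k+r_k$. So the root mean square prediction error is a fixed multiple of the $\ell^2$ norm, over $s>L$, of
\[
\sum_{k\ge0}\psi(s+k)p_k+\sum_{k\ge0}\psi(s+k)r_k .
\]
The first sum is at least $cT^{H-1/2}$ for $T/4<s\le T/2$, so its norm is at least $cT^H$. The norm of the second is at most $\|r\|_\infty(\sum_{t\ge1}\psi(t)^2)^{1/2}\le CT^{1/2}$. Since $H>1/2$, the result follows.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:filter}]
Let $\nu=(\eta/\Lambda)^{1-b}\le1$. With the principal branch of $u^b$, define
\[
p(u)=u+\nu u^b,\qquad f(u)=\frac{u^4}{(1+u)^3}\,e^{-1/p(u)},\qquad G_\Lambda(z)=\frac{f((1-z)/\Lambda)}{f(1/\Lambda)} .
\]
For $\re u\ge0$, $u\neq0$, the numbers $u$ and $u^b$ lie in the same closed quadrant. So $\re p\ge0$ and $|p|\ge\max\{|u|,\nu|u|^b\}$. Hence $G_\Lambda$ is analytic in the disc and continuous on its closure, with $G_\Lambda(0)=1$ and $G_\Lambda(1)=0$. Also $f(1/\Lambda)\ge1/(8e\Lambda)$.

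In the right half plane $|p'|\le2|p|/|u|$ and $|p''|\le|p|/|u|^2$. Therefore $|(1/p)'|\le2|u|^{-2}$ and $|(1/p)''|\le9|u|^{-3}$. Because of the factor $u^4$, $f''$ is bounded on bounded subsets of this half plane, uniformly in $\nu$. For large $|u|$ with $|\arg u|<\pi$, we have $f(u)=u-4+O(|u|^{b-1})$, again uniformly in $\nu$. Cauchy's estimate on discs of radius $|u|/2$ then gives $|f''(u)|\le C(1+|u|)^{b-3}$ throughout the right half plane. Thus
\[
|G_\Lambda''(z)|\le C\Lambda^{-1}(1+|1-z|/\Lambda)^{b-3}\qquad(|z|<1).
\]
For $k\ge2$, apply Cauchy's formula on the circle $z=(1-1/k)e^{i\omega}$, where $|1-z|\ge c(1/k+|\omega|)$. It gives
\[
k(k-1)|d_\Lambda(k)|\le\frac C\Lambda\int_0^\infty\Big(1+\frac{1/k+\omega}\Lambda\Big)^{b-3}d\omega\le C\Big(1+\frac1{\Lambda k}\Big)^{b-2}.
\]
This is the second bound in (\ref{eq:coef}), and it implies $\sum_{k\ge2}|d_\Lambda(k)|\le C\Lambda$. The first bound follows, because $G_\Lambda(1)=0$ means that $\sum_{k\ge1}d_\Lambda(k)=0$.

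Finally, let $0<|\omega|\le\eta$ and $u=(1-e^{i\omega})/\Lambda$. Then $|u|\le\nu|u|^b$, so $|p|\le2\nu|u|^b$, while $\re p\ge\cos(\pi b/2)\,\nu|u|^b$. Hence
\[
\re\frac1p\ge\frac c{\nu|u|^b}\ge c\,\frac\Lambda\eta\Big(\frac\eta{|\omega|}\Big)^b .
\]
Since $\Lambda/\eta=\eta^{-\theta}$ and $|G_\Lambda(e^{i\omega})|\le Ce^{-\re(1/p)}$, this proves (\ref{eq:att}).
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:feedback}]
Write $G_j(z)=\sum_{k\ge0}g_j(k)z^k$, so that $|g_j(k)|\le C(1+k)^{-2}$. For $t\ge t_0$, (\ref{eq:rec}) gives
\begin{equation}\label{eq:id}
Z_t-Y_t=\sum_{k\ge0}g_{J_{t-k}}(k)\,Q_{t-k}.
\end{equation}
Let $\PP_n$ be the law of the sequence $(\varepsilon,X,Z,V,J,Y,Q)$ when $t_0$ is uniform on $\{-n,\dots,-1\}$ and independent of $X$. Since $|Q_t|\le V_t$, these laws are tight in the product topology. A shift changes $\PP_n$ by at most $2/n$ in total variation, so any limit point is stationary. Under it the first five components keep their joint law, $Y_t=\pm1$, and $|Q_t|\le V_t$. The independence that defines causality also passes to weak limits.

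For fixed $t$ and $K$, the function $\min\{1,|Z_t-Y_t-\sum_{k\le K}g_{J_{t-k}}(k)Q_{t-k}|\}$ is continuous. Its expectation under $\PP_n$ is at most $C\,\E V_0/K+o(1)$. So (\ref{eq:id}) holds in the limit for all $t$. Grouping its terms by the value of $J$ gives $Z-Y=\sum_jg_j*(Q\one_{\{J=j\}})$. The series converges in $L^2$ by dominated convergence, and the triangle inequality gives (\ref{eq:fb}).
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:sigma}]
Let $\lambda<1$. For real $g\in L^1(\mathbb R)$ with $\hat g$ supported in $[-1,1]$, put $\psi(t)=\lambda g(\lambda t)$. By Bernstein's inequality,
\[
\Big|\sum_t|\psi(t)|-\|g\|_1\Big|\le\lambda\|g'\|_1\le\lambda\|g\|_1 ,
\]
and $\hat\psi(\omega)=\hat g(\omega/\lambda)$ on $[-\pi,\pi]$. Every $\psi\in\B_\lambda$ arises in this way: take for $\hat g(x)$ the product of $\hat\psi(\lambda x)$ with a smooth even function equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Finally, uniformly in $g$,
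\[
\Var\Big(\sum_t\psi(t)X_t\Big)=\int|\hat g(\omega/\lambda)|^2\phi(\omega)\,d\omega=(1+o(1))\,c_X\lambda^a\int_{-1}^1|\hat g(x)|^2|x|^{1-2H}dx .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:gap}]
Put $K=K_{\lambda^2}$, $\chi=K_{\lambda^3}/K_{\lambda^3}(0)$ and $\lambda'=\lambda+\lambda^2$. Since $0\le1-\chi(t)\le C\lambda^3|t|$, the number $w=\sum_tK(t)\chi(t)$ tends to one. Let
\[
S=\sup_{\psi\in\B_{\lambda'}}\sum_t\psi(t)\chi(t)X_t .
\]
The set $\B_{\lambda'}$ is the unit ball of a subspace of $\ell^1$. By the Hahn--Banach theorem there is a sequence $z$ with $\sup_t|z_t|\le S$ and $\sum_t\psi(t)(z_t-\chi(t)X_t)=0$ for all $\psi\in\B_{\lambda'}$. It is enough to impose this for countably many $\psi$, so the admissible pairs $(X,z)$ form a Borel set. By the Jankov--von Neumann selection theorem we may take $z$ to be a measurable function $z(X)$. Define
\[
Z^{(\lambda)}_t=\frac1w\sum_{i\in\Z}K(t-i)\,z_{t-i}(\tau^iX).
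\]

We first show that $\E S\to0$. Let $v$ be an even sequence with $\hat v=1$ on $[-\lambda',\lambda']$ and $v/3\in\B_{2\lambda'}$, namely the de la Vall\'ee Poussin kernel. Since $\psi=\psi*v$ for $\psi\in\B_{\lambda'}$, we have $S\le\sup_t|\xi_t|$, where $\xi_t=\sum_sv(t-s)\chi(s)X_s$. The numbers $n_t=\sum_s|v(t-s)|\chi(s)$ satisfy $n_t\le3$ and $\sum_tn_t\le C\lambda^{-3}$. The coefficients of $\xi_t$ form a sequence in $n_t\B_{3\lambda}$, so $\Var\xi_t\le n_t^2\sigma^2(3\lambda)$. For $p>6/a$ it follows that
\[
\E S^p\le\sum_t\E|\xi_t|^p\le C_p\lambda^{pa/2-3}\to0 .
\]

By (\ref{eq:mult}), $S$ is a supremum of centered Gaussian variables with variances at most $\sigma^2(\lambda'+\lambda^3)$. Gaussian concentration (Boucheron, Lugosi and Massart (2013), Chapter~5) gives $\E e^{uS}\le\exp(u\E S+u^2\sigma^2(\lambda'+\lambda^3)/2)$. By Jensen's inequality and stationarity, $\E\exp(u|Z^{(\lambda)}_0|)\le\E e^{uS/w}$. With Lemma~\ref{lem:sigma} this proves~(b).

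For (a), write
\[
w\sum_t\psi(t)(Z^{(\lambda)}_t-X_t)=\sum_i\sum_t\psi(t)K(t-i)\big(z_{t-i}(\tau^iX)-\chi(t-i)X_t\big).
\]
The double sum converges absolutely almost surely, because $\psi$ has a non-random summable bound and $\E S<\infty$. By (\ref{eq:mult}), $\psi(\cdot+i)K\in\B_{\lambda'}$, so each inner sum vanishes.
\end{proof}

\section{Proofs for Section~\ref{sec:est}}

In this appendix the constants may also depend on $Y$ and $\gamma$.

\begin{proof}[\bf Proof of Corollary~\ref{cor:lw}]
For large $n$ and $1\le j\le m$, the usual bound on the Fej\'er kernel gives
\[
\E I_U(\omega_j)\le C\int\min\Big\{n,\frac1{n(\omega-\omega_j)^2}\Big\}\mu_U(d\omega).
\]
For $U=X$ this is at most $C\omega_j^{1-2H}$. For $U=X-Y$, splitting at $|\omega|=2\omega_m$ and using (\ref{eq:flat}), it is at most
\[
Cn\,\Err_Y(2\omega_m)+\frac Cn\int\omega^{-2}\mu_{X-Y}(d\omega)\le\frac Cn .
\]
Let $y^U_j=\omega_j^{2H-1}I_U(\omega_j)/c_X$ and $r_n=n^{-1/2}(m/n)^{H-1/2}$. Then $\E y^X_j\le C$ and, by the Cauchy--Schwarz inequality, $\E|y^Y_j-y^X_j|\le Cr_n$. For $k=0,1,2$ put
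\[
A^U_k(h)=\frac1m\sum_{j=1}^m(j/m)^{2h-2H}\log^k(j/m)\,y^U_j .
\]
It follows that $A^Y_k-A^X_k=O_P(r_n)$ uniformly in $|h-H|\le1/4$.

For a linear Gaussian process with $\phi(\omega)\sim c_X|\omega|^{1-2H}$, we have $m^{-1}\sum_{j\le m}y^X_j\to1$ in probability whenever $m\to\infty$ and $m=o(n)$ (Dalla, Giraitis and Hidalgo (2006), Proposition~4). Apply this with $\lfloor xm\rfloor$ in place of $m$, approximate the weights by step functions, and use $\E y^X_j\le C$. This shows that $A^X_k(h)\to\int_0^1x^{2h-2H}\log^kx\,dx$ in probability, uniformly in $|h-H|\le1/4$. Hence, for $U=X$ and $U=Y$, and with the same uniformity,
\[
\mathcal L_U'(h)=\frac{2A^U_1}{A^U_0}-\frac2m\sum_{j=1}^m\log\frac jm\to2-\frac2{1+2h-2H},\qquad\mathcal L_U''(h)\to\frac4{(1+2h-2H)^2}.
\]
The functions $\mathcal L_U$ are convex. So both estimators are consistent and solve $\mathcal L_U'=0$ with probability tending to one. Since $\mathcal L_Y'-\mathcal L_X'=O_P(r_n)$ uniformly near $H$, the mean value theorem gives the result.
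\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:dfa}]
We have $\E F_U^2(m)=\int w_m\,d\mu_U$, where $w_m(\omega)$ is the mean squared modulus of the residuals for the sequence $e^{it\omega}$. The partial sums of this sequence differ from a constant by terms of modulus $|1-e^{i\omega}|^{-1}$. Hence $0\le w_m(\omega)\le C\omega^{-2}$ for all $m$. By (\ref{eq:tv}) and (\ref{eq:flat}), $\int\omega^{-2}\,d|\mu_Y-\mu_X|<\infty$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Aizenman, M., Goldstein, S. and Lebowitz, J. L. (2001). Bounded fluctuations and translation symmetry breaking in one-dimensional particle systems. {\it J. Stat. Phys.} 103, 601--618.
\item Bai, S. and Taqqu, M. S. (2018). How the instability of ranks under long memory affects large-sample inference. {\it Statist. Sci.} 33. arXiv:1610.00690.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.
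\item Dalla, V., Giraitis, L. and Hidalgo, J. (2006). Consistent estimation of the memory parameter for nonlinear time series. {\it J. Time Ser. Anal.} 27, 211--251.
\item Daubechies, I. and DeVore, R. (2003). Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. {\it Ann. of Math.} 158, 679--710.
\item Deift, P., G\"unt\"urk, C. S. and Krahmer, F. (2011). An optimal family of exponentially accurate one-bit sigma-delta quantization schemes. {\it Comm. Pure Appl. Math.} 64, 883--919.
\item Derpich, M. S. (2009). A bound on the MSE of oversampled dithered quantization with feedback. {\it IEEE Signal Process. Lett.} 16.
\item Dittmann, I. and Granger, C. W. J. (2002). Properties of nonlinear transformations of fractionally integrated processes. {\it J. Econometrics} 110, 113--133.
\item G\"unt\"urk, C. S. (2003). One-bit sigma-delta quantization with exponential accuracy. {\it Comm. Pure Appl. Math.} 56, 1608--1630.
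\item Kaiser, J. F. (1974). Nonrecursive digital filter design using the $I_0$-sinh window function. {\it Proc. IEEE Int. Symp. Circuits and Systems}, 20--23.
\item Krahmer, F. and Ward, R. (2012). Lower bounds for the error decay incurred by coarse quantization schemes. {\it Appl. Comput. Harmon. Anal.} 32. arXiv:1004.3517.
\item La Spada, G. and Lillo, F. (2014). The effect of round-off error on long memory processes. {\it Stud. Nonlinear Dyn. Econom.} 18. arXiv:1107.4476, whose numbering we follow.
\item Lema\'nczyk, M., Lesigne, E. and Skrenty, D. (2001). Multiplicative Gaussian cocycles. {\it Aequationes Math.} 61.
\item Li, Z., Li, L., Chen, Y. and Zhang, Y. (2009). Quantization errors of fGn and fBm signals. arXiv:0905.4656.
\item Norros, I. (1994). A storage model with self-similar input. {\it Queueing Systems} 16, 387--396.
\item Ordentlich, O. and Erez, U. (2015). Performance analysis and optimal filter design for sigma-delta modulation via duality with DPCM. arXiv:1501.01829.
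\item Robinson, P. M. (1995). Gaussian semiparametric estimation of long range dependence. {\it Ann. Statist.} 23, 1630--1661.
\end{list}

\end{document}
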